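# The cost of the quantile transform in conditional density estimation, and the information hidden in the ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $(X,Y)$ has continuous margins $F,G$ and copula density $c$, the conditional density of $Y$ given $X=x$, relative to the law of $Y$, is $c(F(x),G(y))$. We study how well this function can be estimated from $n$ independent pairs when the margins are unknown. For every known copula density, with no smoothness or boundedness assumption, the minimax squared Hellinger risk lies between $\Lambda_n/n$ and $(1+\Lambda_n)(\log n)^3/n$, up to absolute constants. Here $\Lambda_n$ is an explicit multiscale version of Fisher information. An oracle inequality covers unknown copulas. If $c\in L^p$ for some $p>1$, the same quantity gives the second-order term of the entropy of the ranks, within a logarithm. For a known positive copula density that is Hölder of order $\alpha<1$ and uniformly no smoother, $F$ itself can be recovered in $L^{2\alpha}$ at the exact minimax rate $n^{-1/(1+\alpha)}$, which is faster than that of the empirical distribution function.

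## 1 Introduction

### 1.1 Motivation

Faugeras [9] writes the conditional density of $Y$ given $X$ as
$$f(y|x)=g(y)\,c(F(x),G(y)),$$
where $g$ is the density of $Y$. He estimates each factor and replaces $F,G$ by the empirical distribution functions $F_n,G_n$. His analysis treats this replacement as negligible when $c$ is twice differentiable. He also suggests, referring to Hoff [14], that the ordering of the pairs holds hidden information about the law of $X$.

This raises two questions. What is the unavoidable cost of not knowing the quantile transforms $F(X_i)$ and $G(Y_i)$? How much does the ordering of the pairs reveal about them? We show that one functional of the copula answers both, up to logarithms.

### 1.2 Estimation by plugging in the ranks

Work on copula density estimation usually assumes enough regularity to neglect the $n^{-1/2}$ error of the ranks; see Autin et al. [1] and Geenens et al. [10]. Schärer and Trutschnig [21] estimate conditional distributions through empirical checkerboard copulas.

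Minimax rates for conditional densities are given by Efromovich [8], Li et al. [18] and Bilodeau et al. [3]. In these papers the class of conditional densities is specified separately from the law of the covariate. In the formula above, that law is part of the target.

### 1.3 Information in the ranks

Klaassen and Wellner [17], Chen et al. [4] and Segers et al. [22] study efficient estimation of margins in regular copula models. Knowing the copula can reduce the asymptotic variance of $F_n$, while the rate stays $n^{-1/2}$. Hoff et al. [15] and Segers et al. [23] study what the ranks reveal about a Gaussian copula.

The ranks also form a random permutation sampled from a permuton [11]. The functional $\int c\log c$ is the usual first-order entropy in that theory [16], and Maga [19] studies the growth of the entropy of the sampled permutation. We know of no earlier determination, for general copula densities, of the next term of this entropy or of the risk considered here.

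### 1.4 Outline

Section 2 defines the functional $\Lambda_n(c)$ and an estimator that uses the pairing of the observations to correct the ranks. Section 3 proves the results announced in the abstract. Section 4 shows that the correction can gain a power of $n$, even within the Clayton family. The auxiliary lemmas are proved in Section 5.

## 2 Presentation of the estimator

### 2.1 The quantile transform and the loss

Let $(X_k,Y_k)$, $1\le k\le n$, be independent copies of $(X,Y)$, with $n\ge3$. The margins $F,G$ are continuous, and $(U_k,V_k)=(F(X_k),G(Y_k))$ has density $c$. Write $H^2(a,b)=\int(\sqrt a-\sqrt b)^2$. The target and the loss are
$$r(x,y)=c(F(x),G(y)),\qquad \ell(\hat r)=\iint(\sqrt{\hat r}-\sqrt r)^2\,dF\,dG .$$
If $Y$ has density $g$, then $\ell(\hat r)$ is the squared Hellinger error of $g(y)\hat r(x,y)$ as an estimator of $f(y|x)$, averaged over $x\sim F$. The cost of the unknown margins is
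$$R_n(c)=\inf_{\hat r}\ \sup_{F,G}\ E\,\ell(\hat r).$$
The infimum runs over all nonnegative estimators, which may depend on $c$.

### 2.2 The energy of a copula

Regard $s(u)=\sqrt{c(u,\cdot)}$ as a unit vector of $L^2(0,1)$, and put $h(u,u')=\|s(u)-s(u')\|$. Let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. For $I=[a,b]\subset[0,1]$ and real $m\ge0$, set
$$a_j(I)=\int_0^1s(a+t|I|)P_j(t)\,dt,\qquad \mathcal E(I,m)=\sum_{j\ge1}\min(j^2,m)\,\|a_j(I)\|^2 .$$
The *energy* of $I$ is $e_n(I)=\mathcal E(I,n|I|)$. Define
$$\Lambda_n^X(c)=\sup\sum_k\min\{1,e_n(I_k)\},$$
where the supremum is over finite families of intervals with disjoint interiors. Define $\Lambda_n^Y$ by exchanging the two variables, and let $\Lambda_n=\Lambda_n^X+\Lambda_n^Y$.

The energy is a truncated Fisher information. Indeed, when $s$ is smooth,
$$\sum_jj(j+1)\|a_j(I)\|^2=\int_I\frac{(u-a)(b-u)}{b-a}\|s'(u)\|^2\,du,$$
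and $4\|s'(u)\|^2$ is the Fisher information of the family $c(u,\cdot)$. In that case $\Lambda_n^X\le\int u(1-u)\|s'\|^2$ for all $n$.

We use two elementary properties.

* **(E1)** The map $m\mapsto\mathcal E(I,m)$ is nondecreasing, concave, linear on $[0,1]$ and at most $m$. In particular $\mathcal E(I,m)/m$ is nonincreasing.
* **(E2)** The map $b\mapsto e_n([a,b])$ is continuous and tends to $0$ as $b\downarrow a$. This holds because dilations act continuously on $L^2$, $\mathcal E$ is 1-Lipschitz in $m$, and $\sqrt{\mathcal E}$ is a seminorm bounded by $\sqrt m$ times the $L^2$ norm.

Starting from $0$, cut $[0,1]$ each time the energy of the current interval reaches $1$. This gives the *canonical partition* $I_1,\dots,I_K$. Every interval except possibly the last has energy $1$, and hence length at least $1/n$. Therefore
$$K-1\le\sum_ke_n(I_k)\le\Lambda_n^X.\tag{1}$$

### 2.3 Construction of the estimator

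The input is a finite or countable list of copula densities $c_l$, with weights $\Delta_l\ge 0$ such that $\sum_le^{-\Delta_l}\le1$. If the copula is known, the list has one element. Put
$$B_n=\min\{(\log n)^2,\ \sup_l\|c_l\|_\infty\}.$$

*Tables.* Let $\nu=\lfloor n/3\rfloor$, $N=\nu+1$, and
$$i(x)=1+\#\{k\le\nu:X_k\le x\},\qquad j(y)=1+\#\{\nu<k\le2\nu:Y_k\le y\}.$$
A *table* is a nonnegative $N\times N$ matrix $A$. We identify it with the function $(x,y)\mapsto A_{i(x)j(y)}$.

*Candidates.* Take the canonical partition of $c_l$ and nonnegative integers $n_1,\dots,n_K$ with sum $\nu$. These are guesses for the numbers of $U_1,\dots,U_\nu$ in the intervals.

Suppose $i=n_1+\dots+n_{k-1}+t$, with $2\le t\le n_k$ and $|I_k|\ge1/n$. Then let $\gamma_i$ be the density of the $t$-th order statistic of $n_k+1$ uniform points of $I_k$. For all other $i$, let $\gamma_i=0$. Define $\gamma'_j$ in the same way for the second variable, and put
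$$A_{ij}=\iint\gamma_i(u)\,\gamma_j'(v)\,c_l(u,v)\,du\,dv.\tag{2}$$

Keep only the guesses for which $n_k\le6n|I_k|\log n$ whenever $|I_k|\ge1/n$, in both variables. Then $\sum_i\gamma_i\le7n\log n$, and likewise for $\gamma'$. Since $c_l$ has uniform margins, all row and column means of $A$ are at most $21\log n$. Also $A_{ij}\le\|c_l\|_\infty$.

Give this table the weight $\Delta(A)=\Delta_l+\Lambda_n(c_l)\log n+\log2$. Add the zero table, with weight $\log 2$. By (1), $\sum_Ae^{-\Delta(A)}\le1$.

*Selection.* For two tables $A,A'$, define entrywise, with $0/0=0$,
$$S=\frac{A+A'}2,\qquad\psi=\frac{\sqrt{A'}-\sqrt A}{\sqrt S},\qquad w=(\sqrt{A'}-\sqrt A)(\sqrt S-\sqrt A-\sqrt{A'}),$$
and let
$$T(A,A')=\frac1\nu\sum_{k=2\nu+1}^{3\nu}\psi(X_k,Y_k)+\frac1{N^2}\sum_{i,j}w_{ij}.$$
This is Baraud's test [2], with the unknown reference measure $F\otimes G$ replaced by uniform weights on the cells. Let $\mathrm{pen}(A)=C_0B_n\Delta(A)/n$, where $C_0$ is a large absolute constant. The estimator $\hat r$ is a candidate that minimizes
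$$\sup_{A'}\{T(A,A')-\mathrm{pen}(A')\}+\mathrm{pen}(A)\tag{3}$$
to within $1/n$.

The selected table depends only on the ranks. Given an estimator $\hat g$ of $g$, the conditional density is estimated by the product $\hat f(y|x)=\hat g(y)\hat r(x,y)$.

## 3 Main results

### 3.1 Notations

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants are absolute unless stated otherwise. Shannon entropy, mutual information and Kullback–Leibler divergence are written $\mathrm{Ent}$, $\mathrm{MI}$ and $\mathrm{KL}$.

For an interval $I$ and an integer $m\ge1$, let $\theta_1<\dots<\theta_m$ and $\theta'_1<\dots<\theta'_m$ be two independent ordered uniform samples of $I$. Put
$$t_i=h^2(\theta_i,\theta_i'),\qquad\beta_m(I)=\frac1m\,E\sum_it_i\,\mathbf 1\Big\{\sum_{k\ne i}t_k\le\frac14\Big\}.$$
The key to the lower bounds is Lemma 5.2. It provides an absolute constant $\eta\in(0,1]$ such that
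$$e_n(I)\le\eta\quad\text{and}\quad1\le m\le2n|I|+1\qquad\Longrightarrow\qquad\beta_m(I)\gtrsim\frac{e_n(I)}{n|I|}.\tag{4}$$
Call a finite family of intervals *light* if the interiors are disjoint and all energies are at most $\eta$. By (E2), an interval of larger energy can be shortened to one of energy $\eta$. Hence
$$\Lambda_n^X\lesssim\sup_{\text{light families}}\ \sum_ke_n(I_k).\tag{5}$$

### 3.2 Risk of the estimator and minimax risk

**Theorem 3.1.** *For every copula density $c$ and all continuous $F,G$,*
$$E\,\ell(\hat r)\lesssim\inf_l\Big\{H^2(c,c_l)+\frac{B_n}n\big(1+\Delta_l+\Lambda_n(c_l)\log n\big)\Big\}.$$

**Proof.** Fix $l$, and let $A^*$ be the table (2) built from the true counts. Lemma 5.6 and the triangle inequality give
$$E\,\ell(A^*)\lesssim H^2(c,c_l)+\frac{1+\Lambda_n(c_l)}n.$$
By the binomial Chernoff bound, $A^*$ is among the retained candidates with probability at least $1-2n^{-3}$. Otherwise we compare with the zero table, whose loss is $1$. Lemma 5.5 now gives the result. ∎

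**Theorem 3.2.** *For every copula density $c$, with $B_n=\min\{(\log n)^2,\|c\|_\infty\}$,*
$$\frac{\Lambda_n(c)}n\ \lesssim\ R_n(c)\ \lesssim\ B_n\,\frac{1+\Lambda_n(c)\log n}n .$$
*The lower bound $\Lambda_n^X(c)/n$ remains valid when $G$ is fixed and known.*

**Proof.** The upper bound is Theorem 3.1 with a list of one element. By symmetry, it remains to prove the last sentence.

Let $X_0\sim F$ be independent of the sample, and let $U_0=F(X_0)$. The risk of $\hat r$ equals $E\|\hat s-s(U_0)\|^2$, where $\hat s=\sqrt{\hat r(X_0,G^{-1}(\cdot))}$. By Lemma 5.4, it suffices to consider rules $\hat s$ that depend only on the relative order of $U_0,\dots,U_n$, on $V_1,\dots,V_n$ and on independent randomness.

Let $I$ belong to a light family. Condition on the event $U_0\in I$, on the labels of the $m-1$ other points in $I$, and on all pairs whose first coordinate lies outside $I$. The $m$ points of $I$ then form an ordered uniform sample $\theta$. Their relative order is uniform and independent of $\theta$. Let $i$ be the rank of $U_0$ among them. The only data whose law depends on $\theta$ are the $m-1$ responses, with law $Q_\theta=\bigotimes_{k\ne i}c(\theta_k,v)\,dv$.

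For two configurations $\theta,\theta'$, the total variation distance satisfies $\mathrm{TV}(Q_\theta,Q_{\theta'})^2\le\sum_{k\ne i}t_k$. Le Cam's two-point inequality gives
$$E_\theta\|\hat s-s(\theta_i)\|^2+E_{\theta'}\|\hat s-s(\theta_i')\|^2\ \ge\ \frac{t_i}2\{1-\mathrm{TV}(Q_\theta,Q_{\theta'})\}\ \ge\ \frac{t_i}4\mathbf 1\Big\{\sum_{k\ne i}t_k\le\frac14\Big\}.$$
Averaging over $i$ and over independent $\theta,\theta'$ shows that the conditional risk is at least $\beta_m(I)/8$.

The count $m-1$ is binomial with mean $n|I|$, so $m\le2n|I|+1$ with probability at least $1/2$. By (4),
$$E\big[\|\hat s-s(U_0)\|^2;\ U_0\in I\big]\gtrsim e_n(I)/n .$$
Sum over the family and apply (5). ∎

We now let all three ingredients of $f(y|x)$ be unknown. Let $\mathcal C$ be a class of copula densities and $\mathcal G$ a nonempty class of densities on $\mathbb R$. Define
$$R_n(\mathcal C,\mathcal G)=\inf_{\hat f}\ \sup_{c\in\mathcal C,\ g\in\mathcal G,\ F}\ E\int H^2\big(\hat f(\cdot|x),f(\cdot|x)\big)\,dF(x).$$
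Let $\rho_n(\mathcal C)$ and $\rho_n(\mathcal G)$ be the ordinary minimax squared Hellinger risks for $n$ direct observations from a density of the class. Put
$$\Lambda_n(\mathcal C)=\sup_{c\in\mathcal C}\Lambda_n(c),\qquad\varepsilon_n^2=\inf_{\varepsilon>0}\Big\{\varepsilon^2+\frac{\log\mathcal N(\varepsilon)}n\Big\},$$
where $\mathcal N(\varepsilon)$ is the least number of Hellinger balls of radius $\varepsilon$, centred in $\mathcal C$, that cover $\mathcal C$.

**Corollary 3.3.** *For all $\mathcal C$ and $\mathcal G$,*
$$R_n(\mathcal C,\mathcal G)\lesssim(\log n)^3\Big\{\rho_n(\mathcal G)+\varepsilon_n^2+\frac{1+\Lambda_n(\mathcal C)}n\Big\}.$$
*If $\mathcal C$ contains the independence copula and is stable under exchange of the two variables, then*
$$R_n(\mathcal C,\mathcal G)\gtrsim\rho_n(\mathcal G)+\rho_n(\mathcal C)+\frac{\Lambda_n(\mathcal C)}n .$$

**Proof.** Apply Theorem 3.1 to an $\varepsilon$-net with equal weights. The loss of $\hat g\hat r$ is at most
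$$2\ell(\hat r)+2H^2(\hat g,g)\sup_y\int\hat r(x,y)\,dF(x).$$
We may assume $\int\hat g\le1$, by projecting $\sqrt{\hat g}$ on the unit ball. The supremum is $O((\log n)^2)$ on the event $\Omega$ in the proof of Lemma 5.5, which has probability at least $1-n^{-4}$. It is always $O(n\log n)$. This proves the upper bound.

For the lower bound, first take $c\equiv1$ and $F$ uniform. Averaging $\hat f$ over $x$ and over the $X$-sample gives an estimator of $g$ with no larger risk, by convexity. Next, fixing $F$ and $g$ gives the term $\rho_n(\mathcal C)$. Finally, fixing $c$ and $g$ gives $\Lambda_n^X(c)/n$ by Theorem 3.2, and stability under exchange accounts for $\Lambda_n^Y$. ∎

Yang and Barron [24] give standard conditions under which $\rho_n(\mathcal C)\asymp\varepsilon_n^2$. When this relation and the assumptions of the lower bound hold, the risk splits into three terms, up to logarithms and a term $1/n$. They correspond to the response density, the copula and the quantile transform.

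### 3.3 The information hidden in the ranks

Let $\theta$ and $\zeta$ be the vectors of order statistics of $(U_k)_{k\le n}$ and $(V_k)_{k\le n}$. Let $\pi_n$ be the permutation for which the pairs are $(\theta_i,\zeta_{\pi_n(i)})$. It is observable, whereas $\theta$ and $\zeta$ are not.

**Theorem 3.4.** *Suppose $c\in L^p$ for some $p>1$, and define $J_n$ by*
$$\mathrm{Ent}(\pi_n)=\log n!-n\iint c\log c+J_n .$$
*Then, with $C$ depending only on $p$ and $\|c\|_p$,*
$$\Lambda_n(c)\ \lesssim\ J_n\ \le\ C\{1+\Lambda_n(c)\}\log n .$$
*If $c\in L^2$, then also*
$$0\le J_n-\mathrm{MI}\big(\pi_n;(\theta,\zeta)\big)\le1+\|c\|_2^2\log(n+1).$$

**Proof.** *Reduction to one margin.* When $c\equiv1$, the objects $\theta,\zeta,\pi_n$ are independent and $\pi_n$ is uniform. Relative to that law, their joint density is $\prod_ic(\theta_i,\zeta_{\pi_n(i)})$. The laws of $\theta$ and of $\zeta$ do not depend on $c$. It follows that $J_n$ is the divergence of the joint law from the product of its three marginals:
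$$J_n=\mathrm{MI}\big(\theta;(\zeta,\pi_n)\big)+\mathrm{MI}(\zeta;\pi_n)=\mathrm{MI}\big(\pi_n;(\theta,\zeta)\big)+\mathrm{MI}(\theta;\zeta).\tag{6}$$
Let $J^X=\mathrm{MI}(\theta;(\zeta,\pi_n))$, and define $J^Y$ symmetrically. Then
$$\max(J^X,J^Y)\le J_n\le J^X+J^Y.\tag{7}$$
Moreover $J^X=\mathrm{MI}(\theta;W)$, where $W_i=\zeta_{\pi_n(i)}$. Given $\theta$, the $W_i$ are independent with densities $c(\theta_i,\cdot)$. We compare information with Hellinger distance, in the manner of Haussler and Opper [13].

*Lower bound.* Take a light family. Let $Z$ record the number of points of $\theta$ in each interval and the positions of all other points. Since $Z$ is a function of $\theta$, we have $J^X\ge\mathrm{MI}(\theta;W\mid Z)$. By conditional independence, the right side is a sum over the intervals.

Consider an interval $I$ containing $m$ points. Let $Q_\theta$ be the law of their responses and $\bar Q$ its average over $\theta$. This interval contributes
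$$E\,\mathrm{KL}(Q_\theta\|\bar Q)\ge E H^2(Q_\theta,\bar Q)\ge\tfrac14EH^2(Q_\theta,Q_{\theta'})\gtrsim E\min\Big(1,\sum_it_i\Big)\gtrsim m\beta_m(I).$$
The third inequality uses $H^2(Q_\theta,Q_{\theta'})=2-2\prod_i(1-t_i/2)$. The last holds because the random sum defining $m\beta_m(I)$ is at most $\min(\sum_it_i,9/4)$.

For the binomial count $m$, we have $E[m\beta_m]=n|I|\,E\beta_{1+m'}$ with $m'\sim\mathrm{Bin}(n-1,|I|)$. This is $\gtrsim e_n(I)$ by (4). Thus $J^X\gtrsim\Lambda_n^X$ by (5).

*Upper bound.* For any discrete function $Z$ of $\theta$, and any densities $b_i$ depending only on $Z$ and on independent randomness,
$$J^X\le\mathrm{Ent}(Z)+E\sum_i\mathrm{KL}\big(c(\theta_i,\cdot)\,\|\,b_i\big).\tag{8}$$
Let $Z$ be the vector of counts in the canonical partition. By (1), $\mathrm{Ent}(Z)\le\Lambda_n^X\log(n+1)$. Let $\theta'$ be an independent copy of $\theta$ given $Z$, and take $b_i=(1-1/n)c(\theta'_i,\cdot)+1/n$.

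Put $\gamma=\max\{1,2/(p-1)\}$. We have $x\log x-x+1\lesssim(1+\log_+x)(\sqrt x-1)^2$. So for densities $a$ and $b$ with $b\ge1/n$,
$$\mathrm{KL}(a\|b)\le C(\log n)H^2(a,b)+\int_{a>n^\gamma}a\log(na).$$
Summed over $i$, the last terms have expectation $n\iint_{c>n^\gamma}c\log(nc)\le C$. Also $H^2(c(\theta_i,\cdot),b_i)\le2h^2(\theta_i,\theta_i')+4/n$. Finally, Lemma 5.1, the concavity in (E1), and (1) give
$$E\sum_ih^2(\theta_i,\theta_i')\lesssim\sum_ke_n(I_k)\le\Lambda_n^X .$$
With (7) and (8), this proves the upper bound.

*Last assertion.* By (6), we must bound $\mathrm{MI}(\theta;\zeta)$. We use a symmetric tensor computation of the kind found in Han and Niles-Weed [12]. The operator with kernel $c$ has singular values $\sigma_j\le1$, with $\sum_j\sigma_j^2=\|c\|_2^2$.

The density of $(\theta,\zeta)$ relative to the product of its marginals is $\frac1{n!}\sum_\pi\prod_ic(\theta_i,\zeta_{\pi(i)})$. This is the kernel of the $n$-th symmetric power of the operator. Its squared $L^2$ norm is therefore the coefficient of $z^n$ in $\prod_j(1-z\sigma_j^2)^{-1}$. Jensen's inequality, the choice $z=n/(n+1)$ and convexity give
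$$\mathrm{MI}(\theta;\zeta)\le-n\log z-\sum_j\log(1-z\sigma_j^2)\le1+\|c\|_2^2\log(n+1).\qquad∎$$

### 3.4 Recovery of the quantile transform

Let $0<\alpha<1$, and use the maximum norm on $\mathbb R^2$. Call $c$ *$\alpha$-rough* if the following two conditions hold.

1. The density $c$ is strictly positive and Hölder of order $\alpha$ on $[0,1]^2$.
2. There is $\kappa\in(0,1)$ such that, for every $w\ne0$, every axis-parallel square of side $|w|/\kappa$ in $[0,1]^2$ contains points $z$ and $z+w$ with $|c(z+w)-c(z)|\ge\kappa|w|^\alpha$.

Section 4.3 gives an example for every $\alpha$. For these densities the logarithms disappear.

**Theorem 3.5.** *Let $c$ be known and $\alpha$-rough. For large $n$, with constants depending on $c$,*
$$R_n(c)\asymp n^{-\frac{2\alpha}{1+\alpha}},\qquad J_n\asymp\mathrm{MI}\big(\pi_n;(\theta,\zeta)\big)\asymp n^{\frac{1-\alpha}{1+\alpha}},$$
$$\inf_{\hat F}\ \sup_{F,G}\ \Big(E\int|\hat F-F|^{2\alpha}\,dF\Big)^{\frac1{2\alpha}}\asymp n^{-\frac1{1+\alpha}}.$$
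*The plug-in estimator $c(F_n(x),G_n(y))$ has risk of the larger order $n^{-\alpha}$.*

**Proof.** Let $k=\lceil n^{(1-\alpha)/(1+\alpha)}\rceil$ and $\delta=(nk)^{-1/2}$. Then $\delta\asymp n^{-1/(1+\alpha)}$ and $n\delta^{2\alpha}\asymp k$. Increments of $c$ and of $\sqrt c$ are comparable.

*Lower bounds.* Let $I$ have length $1/k$ and middle half $I^\circ$. Pack $I^\circ\times[0,1]$ with squares of side $\delta/\kappa$, and take $w=(\delta,0)$. By conditions 1 and 2, $|c(z+w)-c(z)|\gtrsim\delta^\alpha$ on a fixed proportion of each square. Lemma 5.3(b) gives $e_n(I)\gtrsim n\delta^{2\alpha}/k\gtrsim1$. Hence $\Lambda_n^X\gtrsim k$.

Theorems 3.2 and 3.4 now give the lower bounds on the risk and on the information. Any $\hat F$ may be clipped to $[0,1]$. With $G$ known, the estimator $c(\hat F(x),G(y))$ has loss $\lesssim\int|\hat F-F|^{2\alpha}dF$. So Theorem 3.2 also gives the lower bound for $F$.

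*A code for the quantile function.* Let $\mathcal T$ consist of the continuous functions $\tau$ that are linear between the knots $l/k$ and satisfy
$$\tau(l/k)=l/k+\delta z_l,\qquad z_0=0,\quad z_l\in\mathbb Z .$$
The weights $\Delta(\tau)=\sum_{l=1}^k(1+|z_l-z_{l-1}|)$ satisfy $\sum_\tau e^{-\Delta(\tau)}\le1$. Write $\bar\tau$ for $\tau$ clipped to $[0,1]$.

Let $Q$ be the empirical quantile function of $\nu$ or $n$ uniform variables, with $Q(0)=0$. Its increments are beta distributed. So, for each fixed $q$,
$$\|Q(t)-Q(t')-(t-t')\|_{L^q}\lesssim\delta\qquad\text{whenever }|t-t'|\le1/k .$$
Define $\tau^*$ by $z_l=\lfloor(Q(l/k)-l/k)/\delta\rfloor$. Then
$$E\Delta(\tau^*)\lesssim k,\qquad\sup_t\|\tau^*(t)-Q(t)\|_{L^q}\lesssim\delta.\tag{9}$$
Fix $\epsilon>0$. Since $k\delta$ decays as a power of $n$, Markov's inequality with large $q$ shows that all slopes of $\tau^*$ lie in $[1-\epsilon,1+\epsilon]$ with probability $1-O(1/n)$.

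*Information.* Apply (8) with $Z=\tau^*$ and $b_i=c(\bar\tau^*(i/n),\cdot)$. We have $\mathrm{Ent}(\tau^*)\le E\Delta(\tau^*)$, and $c$ is bounded below. So (9) gives $J^X\lesssim k+n\delta^{2\alpha}\lesssim k$. Conclude by (6) and (7).

*Risk.* Put $F_\nu=(i(\cdot)-1)/\nu$ and $G_\nu=(j(\cdot)-1)/\nu$. Apply Lemma 5.5 to the bounded tables
$$c\big(\bar\tau(F_\nu(x)),\ \bar\tau'(G_\nu(y))\big),$$
where $\tau,\tau'\in\mathcal T$ have slopes in $[1-\epsilon,1+\epsilon]$, with weights $\Delta(\tau)+\Delta(\tau')$.

Let $p_i$ be the $F$-mass of cell $i$ and $x_i=(i-1)/\nu$. By (9) and the Cauchy–Schwarz inequality,
$$E\int(\tau^*\circ F_\nu-F)^2\,dF\le E\sum_ip_i\big(|\tau^*(x_i)-Q(x_i)|+p_i\big)^2\lesssim\delta^2 .$$
The same holds for $G$. Thus the table built from the two functions $\tau^*$ has expected loss $\lesssim\delta^{2\alpha}$. If their slopes are not admissible, we compare with the identity maps instead. The selected pair $(\hat\tau,\hat\tau')$ therefore has risk $\lesssim\delta^{2\alpha}+k/n\lesssim\delta^{2\alpha}$.

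*Recovery.* Let $\mathbb F$ be the empirical distribution function of $U_1,\dots,U_\nu$, and $\mathbb G$ that of $V_{\nu+1},\dots,V_{2\nu}$. Since $n\delta$ grows as a power of $n$, Bernstein's inequality and a union bound over a grid of mesh $1/n$ give, with probability $1-O(1/n)$,
$$|\mathbb F(u)-\mathbb F(u')-(u-u')|\le\epsilon|u-u'|+\delta\qquad\text{for all }u,u',$$
and likewise for $\mathbb G$. On this event, the displacement
$$D(u,v)=\big(\hat\tau(\mathbb F(u))-u,\ \hat\tau'(\mathbb G(v))-v\big)$$
vanishes at the origin and satisfies $|D(z)-D(z')|\le3\epsilon|z-z'|+2\delta$. For small $\epsilon$, Lemma 5.7 and the risk bound give $E\int|D|^{2\alpha}\lesssim\delta^{2\alpha}$. So $\hat\tau\circ F_\nu$, clipped to $[0,1]$, attains the stated rate.

*Plug-in.* Its displacement $D$ is the pair of uniform empirical errors of the full sample, and $E\int|D|^{2\alpha}\asymp n^{-\alpha}$. Hölder continuity bounds its risk from above. Lemma 5.7 bounds it from below, because $\delta^{2\alpha}=o(n^{-\alpha})$. ∎

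## 4 Comparison with other estimators

### 4.1 Estimators that ignore the pairing

Suppose that $c$ and $G$ are known. Plugging $F_n$ into $c$, or into any smoothed version of $c$, gives an estimator $A(F_n(x),G(y))$ with $A$ nonrandom.

**Proposition 4.1.** *For every copula density, the least risk of such an estimator is of order $e_n([0,1])/n$.*

**Proof.** The value $F_n(X_0)$ determines, and is determined by, the rank $i$ of $U_0$ among $m=n+1$ uniform points. The best choice of $\sqrt A$ is therefore $Es(\theta_i)$. Its risk is $(2m)^{-1}E\sum_it_i$. Apply Lemma 5.1 and (E1). ∎

Plugging in thus pays for the whole energy of $[0,1]$. Up to logarithms, the optimal estimator pays one unit for each disjoint interval of unit energy.

### 4.2 The Clayton family

Consider the Clayton copula with negative parameter $-a$,
$$C(u,v)=(u^a+v^a-1)_+^{1/a},\qquad1/3<a<1 .$$
Put $\alpha=(1-a)/(2a)\in(0,1)$. Constants in this subsection depend on $a$.

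**Proposition 4.2.** *For large $n$,*
$$n^{-\frac{2(1-a)}{1+a}}\lesssim R_n(c)\lesssim n^{-\frac{2(1-a)}{1+a}}(\log n)^3 .$$
*Every estimator in Proposition 4.1 has risk $\gtrsim n^{-(1-a)/(2a)}$, which is larger by a power of $n$.*

**Proof.** We have $P(V\le v\mid U=u)=\{1-(1-v^a)/u^a\}_+^{2\alpha}$. So, given $U=u$, the variable $\log(1-V^a)-a\log u$ has density
$$\chi(z)^2=2\alpha e^z(1-e^z)^{2\alpha-1},\qquad z<0 .$$
Near $0$ we have $\chi\asymp|z|^{\alpha-1/2}$ and $|\chi'|\lesssim|z|^{\alpha-3/2}$. Both decay exponentially at $-\infty$. Splitting the integral at $|z|=2|t|$ gives $\|\chi(\cdot+t)-\chi\|_2\lesssim|t|^\alpha$ for $|t|\le1$. The part where the supports do not overlap gives the reverse bound. Hence
$$h(u,u')\asymp|\log(u/u')|^\alpha\qquad\text{for }1/2\le u/u'\le2 .$$

Put $\omega=(1-\alpha)/(1+\alpha)$. Lemma 5.3(b), applied to disjoint intervals of length $n^{-\omega}$ in $[1/2,1]$, gives $\Lambda_n^X\gtrsim n^\omega$. Applied to $[0,1]$, it gives $e_n([0,1])\gtrsim n^{1-\alpha}$.

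For the upper bound, use $\min(1,e)\le e^{1/(1+\alpha)}$ and Lemma 5.3(a) with $L\asymp2^{j\alpha}$. The intervals contained in $[2^{-j},2^{1-j}]$ then contribute $\lesssim(n2^{-j})^\omega$. Those contained in $[0,1/n]$ contribute at most $1$. There are $O(\log n)$ others.

The copula is symmetric, so $\Lambda_n\asymp n^\omega$. Now apply Theorem 3.2 and Proposition 4.1. ∎

For $a=1/2$, the optimal rate is $n^{-2/3}$ up to logarithms, while these plug-in estimators cannot improve on $n^{-1/2}$.

### 4.3 A rough copula of each order

Let $\phi(t)=\sum_{j\ge0}2^{-j\alpha}\cos(2\pi2^jt)$ be the Weierstrass function. For small $\epsilon>0$,
$$c(u,v)=1+\epsilon\{\phi(u+v)+\phi(u-v)\}$$
is a positive copula density, Hölder of order $\alpha$. We check condition 2.

Given a small $w$, let $t$ be whichever of $w_1\pm w_2$ has the larger modulus, so that $|w|\le|t|\le2|w|$. Choose $j$ with $1/4<2^j|t|\le1/2$. The function $\Phi=\phi(\cdot+t)-\phi$ is $O(|t|^\alpha)$, and its component at frequency $2^j$ has amplitude $\asymp|t|^\alpha$.

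Let $\chi$ be a Schwartz function whose Fourier transform is supported in $(1/2,2)$ and equals $1$ at $1$. It isolates that frequency, so for every $x_0$,
$$\Big|\int\{\Phi(x_0+2^{-j}y)-\Phi(x_0)\}\chi(y)\,dy\Big|\gtrsim|t|^\alpha .$$
The range $|y|>C$ contributes less than half of this bound when $C$ is a large constant. Thus $|\Phi(x)-\Phi(x_0)|\gtrsim|t|^\alpha$ for some $x$ within $O(|t|)$ of $x_0$.

Start at the centre of the given square, and move along the diagonal that keeps the other combination $u\mp v$ fixed. The increment $c(z+w)-c(z)$ changes by $\gtrsim|w|^\alpha$ over a distance $O(|w|)$. It therefore has this size at one of the two endpoints, and condition 2 holds for small $\kappa$.

## Discussion

The cost of the quantile transform and the information hidden in the ranks are governed by the same functional. Roughness makes the conditional density more sensitive to errors in $F_n$. It also makes those errors detectable from the pairing, and the optimal rate balances the two effects.

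Several limits should be noted. The general bounds leave logarithmic gaps, and we do not claim that their powers are optimal. Recovery of $F$ faster than $n^{-1/2}$ is proved only for a known $\alpha$-rough copula. The loss is averaged over the law of $X$, so the results do not justify extrapolation beyond the observed covariates. Finally, the estimator searches a very large family of tables, and we give no efficient algorithm.

## 5 Appendix: auxiliary results

### 5.1 Two independent ordered samples

We keep the notation of Section 3.1.

**Lemma 5.1.** *For every interval $I$ and integer $m\ge1$,*
$$E\sum_it_i\asymp\mathcal E(I,m),\qquad E\sum_{i\ne k}t_it_k\lesssim\mathcal E(I,m)^2 .$$

**Proof.** Rescale $I$ to $[0,1]$, and write $\mathcal E=\mathcal E(I,m)$.

*First moment.* For a uniform index $i$, the joint density of $(\theta_i,\theta_i')$ is the kernel of the Bernstein–Durrmeyer operator of degree $m-1$. By Derriennic [5], this operator has eigenfunctions $P_j$, with eigenvalues
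$$\lambda_j=\prod_{l=1}^j\frac{m-l}{m+l}\quad(j<m),\qquad\lambda_j=0\quad(j\ge m).$$
Hence $E\sum_it_i=2m\sum_j(1-\lambda_j)\|a_j\|^2$. The first claim follows from
$$1-\frac{j(j+1)}m\le\lambda_j\le\exp\Big\{-\frac{j(j+1)}{2m}\Big\}.$$

*A decomposition.* We split $s$ as in the theory of weighted $K$-functionals [6]. Put
$$\varphi=\sum_{0\le j\le\sqrt m}a_jP_j,\qquad\rho(u)=\|s(u)-\varphi(u)\|^2,\qquad\omega(u)=u(1-u)+\frac1m .$$
The Legendre polynomials satisfy
$$\int u(1-u)P_j'P_k'=j(j+1)\mathbf 1_{j=k},\qquad\int P_j'^2=2j(j+1)(2j+1)\le12j^3 .$$
The triangle and Cauchy–Schwarz inequalities give $\int\|\varphi'\|^2\le12\,\mathcal E\sum_{j\le\sqrt m}j\le12m\mathcal E$. Therefore
$$m\int\rho\le\mathcal E,\qquad\int\omega\|\varphi'\|^2\lesssim\mathcal E.\tag{10}$$
These two bounds hold for every real $m\ge1$.

*The smooth part.* The second claim is trivial for $m=1$, so let $m\ge2$. By the Cauchy–Schwarz inequality,
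$$Z:=\sum_i\|\varphi(\theta_i)-\varphi(\theta_i')\|^2\le\int\|\varphi'(u)\|^2\,W(u)\,du,$$
where $W(u)$ is the sum of $|\theta_i-\theta'_i|$ over the indices for which $u$ lies between $\theta_i$ and $\theta_i'$.

There are $|D|$ such indices, where $D=\#\{\theta_i\le u\}-\#\{\theta_i'\le u\}$. They involve the $|D|$ nearest points to the left of $u$ in one sample, and the $|D|$ nearest points to the right in the other. Let $\Gamma$ be the least number such that, in both samples and on both sides, the $k$-th nearest point to $u$ is within $\Gamma k/m$ whenever it exists. Then $W(u)\le2\Gamma D^2/m$.

The following bounds hold conditionally on the value of any one unordered sample point. Rosenthal's inequality gives $\|D\|_{L^8}^2\lesssim m\omega(u)$. If $\Gamma>x\ge4$, then for some $k$ an interval of length $kx/m$, adjacent to $u$ and inside $[0,1]$, holds fewer than $k$ points of one sample. The Chernoff bound gives $P(\Gamma>x)\le4\sum_{k\ge1}e^{-kx/16}$. Hence $\|\Gamma\|_{L^4}\lesssim1$ and $\|W(u)\|_{L^2}\lesssim\omega(u)$.

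By Minkowski's inequality and (10), $\|Z\|_{L^2}\lesssim\mathcal E$, both unconditionally and given one point.

*Conclusion.* We have $t_i\le3\rho(\theta_i)+3\rho(\theta'_i)+3\|\varphi(\theta_i)-\varphi(\theta'_i)\|^2$. With $\Sigma=\sum_i\rho(\theta_i)$ and $\Sigma'=\sum_i\rho(\theta_i')$,
$$\frac19\sum_{i\ne k}t_it_k\le\sum_{i\ne k}\rho(\theta_i)\rho(\theta_k)+\sum_{i\ne k}\rho(\theta'_i)\rho(\theta'_k)+2\Sigma\Sigma'+2(\Sigma+\Sigma')Z+Z^2 .$$
The first three terms do not depend on the ordering. By independence, their total expectation is at most $4(m\int\rho)^2\le4\mathcal E^2$. Conditioning on one point gives $E[\Sigma Z]\lesssim\mathcal E\,m\int\rho\le\mathcal E^2$, and likewise for $\Sigma'$. Finally $EZ^2\lesssim\mathcal E^2$. ∎

**Lemma 5.2.** *Implication (4) holds for a small absolute constant $\eta$.*

**Proof.** Let $\mu=n|I|$. If $m=1$, then $\beta_1(I)\asymp\mathcal E(I,1)\ge e_n(I)/\mu$ by (E1).

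If $m\ge2$, then $m\le4\mu$. So (E1) gives $\mathcal E(I,m)\le4\eta$ and $\mathcal E(I,m)/m\ge e_n(I)/(4\mu)$. For small $\eta$, Lemma 5.1 gives
$$m\beta_m(I)\ge E\sum_it_i-4E\sum_{i\ne k}t_it_k\gtrsim\mathcal E(I,m).\qquad∎$$

### 5.2 Bounds on the energy

**Lemma 5.3.**

*(a) If $h(u,u')\le L|u-u'|^\alpha$ on $I$, with $0<\alpha\le1$, then $e_n(I)\lesssim L^2n^{1-\alpha}|I|^{1+\alpha}$.*

*(b) If $n|I|\ge64$, $\delta=\sqrt{|I|/n}$ and $I^\circ$ is the middle half of $I$, then $e_n(I)\gtrsim n\int_{I^\circ}h^2(u,u+\delta)\,du$.*

**Proof.** (a) Since $E(\theta_i-\theta_i')^2\le|I|^2/m$, Lemma 5.1 and Jensen's inequality give $\mathcal E(I,m)\lesssim L^2m^{1-\alpha}|I|^{2\alpha}$ for integers $m\ge1$. By (E1), this extends to all real $m>0$.

(b) Rescale $I$ to $[0,1]$, and use (10) with $m=n|I|$. The shift becomes $t=m^{-1/2}\le1/8$, and
$$h^2(u,u+t)\le3\rho(u)+3\rho(u+t)+3t\int_u^{u+t}\|\varphi'\|^2 .$$
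The integral of the right side over $[1/4,3/4]$ is $\lesssim e_n(I)/m$. Undoing the scaling gives the claim. ∎

### 5.3 Reduction to the ranks

The use of Ramsey's theorem to make a procedure order invariant is borrowed from Moran et al. [20].

**Lemma 5.4.** *Let $\hat s$ be a measurable $L^2(0,1)$-valued function of $X_0,\dots,X_n,V_1,\dots,V_n$. Then $\sup_FE\|\hat s-s(U_0)\|^2$ is at least the infimum of this risk over randomized rules that use only the relative order of $U_0,\dots,U_n$ and the values $V_1,\dots,V_n$.*

**Proof.** Projecting on the unit ball, we may assume that the loss is at most $4$. Fix an integer $M>n$, and write $MU_k=K_k+\xi_k$ with $K_k$ an integer and $0\le\xi_k<1$. The $K_k$ are distinct except with probability at most $(n+1)^2/M$.

Let $S\subset\mathbb N$ have $n+1$ elements. Define $\hat s_S$ by evaluating $\hat s$ with each $X_k$ replaced by $\xi_k$ plus the element of $S$ having the same rank as $U_k$. For each subset $T$ of $\{0,\dots,M-1\}$ with $n+1$ elements, put
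$$\varrho(S,T)=E\big[\|\hat s_S-s(U_0)\|^2\ \big|\ \{K_0,\dots,K_n\}=T\big].$$
Colour $S$ by the vector $(\lfloor M\varrho(S,T)\rfloor)_T$. There are finitely many colours. By Ramsey's theorem, there are integers $z_0<\dots<z_{M-1}$ all of whose subsets of size $n+1$ have the same colour. Let $S_0$ be one of these subsets.

Take $X_k=z_{K_k}+\xi_k$. Its distribution function $F$ is continuous, and $F(X_k)=U_k$. When the $K_k$ are distinct and form the set $T$, we have $\hat s=\hat s_{\{z_j:\,j\in T\}}$. So the risk of $\hat s$ at this $F$ is at least the risk of $\hat s_{S_0}$, minus $O(n^2/M)$.

The rule $\hat s_{S_0}$ uses the order, the $V_k$ and the $\xi_k$. It remains to remove the $\xi_k$. Let $c_M$ and $s_M$ be the averages of $c$ and $s$ over the $M$ cells in the variable $u$. Replacing the $\xi_k$ by independent uniform variables changes the joint law of $(K_k,\xi_k,V_k)_k$ by at most $(n+1)\|c-c_M\|_1$ in total variation. When the $K_k$ are distinct, they determine the order. Replacing $s(U_0)$ by $s_M(U_0)$, a function of $K_0$, changes any risk by at most $4(\int\|s-s_M\|^2)^{1/2}$.

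All these errors tend to $0$ as $M\to\infty$, uniformly over the rules. ∎

### 5.4 A selection lemma

**Lemma 5.5.** *Consider a nonrandom countable family of tables, with weights $\Delta(A)\ge0$ such that $\sum_Ae^{-\Delta(A)}\le1$. Let $B\ge1$. Put $b=B\log n$ if all row and column means are at most $B$, or $b=B$ if all entries are at most $B$. Use (3) with $\mathrm{pen}(A)=C_1b\Delta(A)/n$, where $C_1$ is a sufficiently large absolute constant. The selected table $\hat A$ satisfies*
$$E\,\ell(\hat A)\lesssim E\inf_A\Big\{\ell(A)+\frac{b\,(1+\Delta(A))}n\Big\}.$$

**Proof.** *The population test.* Fix $A,A'$. Put $\mu=F\otimes G$, $d=(\sqrt A-\sqrt{A'})^2$ and $\Sigma=\ell(A)+\ell(A')$, so that $\mu(d)\le2\Sigma$. Expanding the squares gives
$$\ell(A)-\ell(A')=\mu(r\psi)+\mu(w)-\mu\big((\sqrt r-\sqrt S)^2\psi\big).$$
We have $|\psi|\le\sqrt2$, and $\ell(S)\le\Sigma/2$ by convexity. So the last term has modulus at most $\Sigma/\sqrt2$. Moreover
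$$\mu(r\psi^2)\le2\mu(d)+4\ell(S)\le6\Sigma .$$
Fix a small $\epsilon>0$, and condition on the first $2\nu$ pairs. By Bernstein's inequality, the empirical term of $T(A,A')$ is within $\epsilon\Sigma+C_\epsilon x/n$ of $\mu(r\psi)$, except with probability $2e^{-x}$.

*The unknown reference measure.* The masses $p=(p_i)$ and $q=(q_j)$ of the cells are independent vectors of uniform spacings. For any fixed $y\in\mathbb R^N$, except with probability $3e^{-x}$,
$$\Big|\sum_j\Big(q_j-\frac1N\Big)y_j\Big|\lesssim\frac{\sqrt x}N\Big(\sum_jy_j^2\Big)^{1/2}+\frac xN\max_j|y_j|.\tag{11}$$
To see this, write $q_j=E_j/\sum_kE_k$ with standard exponential $E_j$. Apply Bernstein's inequality to $\sum_j(E_j-1)(y_j-\bar y)$, and use $P(\sum_kE_k<N/2)\le e^{-N/8}$. For $x>N/8$, the bound is trivial.

Let $\Omega=\{\max_ip_i\le5(\log n)/\nu\}$, which has probability at least $1-n^{-4}$. In the case of bounded entries, let $\Omega$ be the whole space. On $\Omega$, the $p$-weighted column means of all candidates are $\lesssim b$.

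Let $\mu_0$ be the uniform measure on the cells, and let $\mu_1$ give cell $(i,j)$ the mass $p_i/N$. Let $v$ be either $w$ or $d$. In both cases $|v|\le|A-A'|$. For $y_j=\sum_ip_iv_{ij}$, the Cauchy–Schwarz inequality gives $y_j^2\lesssim b\sum_ip_id_{ij}$, and $|y_j|\lesssim b$.

Apply (11) to $q$, conditionally on $p$. Then apply it to $p$, with the row means of $v$. On $\Omega$, except with probability $O(e^{-x})$,
$$|(\mu-\mu_1)(v)|\le\epsilon\mu_1(d)+\frac{C_\epsilon bx}n,\qquad|(\mu_1-\mu_0)(v)|\le\epsilon\mu_0(d)+\frac{C_\epsilon bx}n .$$
The choice $v=d$ bounds $\mu_1(d)$ and $\mu_0(d)$ by $4\mu(d)+C_\epsilon'bx/n$. The choice $v=w$ then gives
$$|(\mu-\mu_0)(w)|\le16\epsilon\Sigma+C''_\epsilon bx/n .$$

*Conclusion.* Choose $\epsilon$ so that $1/\sqrt2+17\epsilon\le3/4$. Replace $x$ by $x+\Delta(A)+\Delta(A')$ and take a union bound. On $\Omega$, simultaneously for all pairs,
$$|T(A,A')-\ell(A)+\ell(A')|\le\tfrac34\{\ell(A)+\ell(A')\}+\mathrm{pen}(A)+\mathrm{pen}(A')+\xi,$$
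where $\xi\ge0$ and $E[\xi;\Omega]\lesssim b/n$.

The criterion (3) at any $A$ is thus at most $\frac74\ell(A)+2\,\mathrm{pen}(A)+\xi$. At $\hat A$, it is at least $\frac14\ell(\hat A)-\frac74\ell(A)-2\,\mathrm{pen}(A)-\xi$. Hence
$$\ell(\hat A)\le14\ell(A)+16\,\mathrm{pen}(A)+8\xi+4/n .$$
Outside $\Omega$ the loss is at most $1+NB$, which contributes $O(b/n)$ to the risk. ∎

### 5.5 An approximation lemma

**Lemma 5.6.** *Let $A^*$ be the table (2) built from $c_l$ and the true counts. Whatever the true copula,*
$$E\iint\big(\sqrt{A^*}-\sqrt{c_l(F,G)}\big)^2\,dF\,dG\lesssim\frac{1+\Lambda_n(c_l)}n .$$

**Proof.** In this proof, $h$ and the energies refer to $c_l$. Let $U_0,V_0$ be independent uniform variables, independent of the sample, and let $(i,j)$ be their cell. We must bound $E\{(A^*_{ij})^{1/2}-c_l(U_0,V_0)^{1/2}\}^2$.

If $\gamma_i=0$, then $U_0$ lies in a cell containing an endpoint of the canonical partition, or in a last interval shorter than $1/n$. This has probability $O(K/n)$. Since $c_l$ has uniform margins, this event contributes $O(K/n)$, which (1) controls. The event $\gamma_j'=0$ is treated in the same way.

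Suppose that $U_0\in I_k$, and put $m=n_k+1$. Let $U_0'$ be the point of a fresh uniform $m$-sample of $I_k$ whose rank equals that of $U_0$ within $I_k$. Define $V_0'$ similarly. Both $U_0'$ and $V_0'$ are uniform on $[0,1]$, and $(U_0,U_0')$ is independent of $(V_0,V'_0)$.

Outside the two events above, $A^*_{ij}$ is the conditional mean of $c_l(U_0',V_0')$. By convexity, the remaining error is at most
$$E\big\{c_l(U_0',V_0')^{1/2}-c_l(U_0,V_0)^{1/2}\big\}^2 .$$
Changing one coordinate at a time bounds this by $2Eh^2(U_0,U_0')$ plus the corresponding term for $V$.

By (E1), $\mathcal E(I_k,m)/m\le e_n(I_k)\{1/(n|I_k|)+1/m\}$. Since $m-1\sim\mathrm{Bin}(\nu,|I_k|)$, we have $E(1/m)\le1/(N|I_k|)$. Lemma 5.1 and (1) now give
$$Eh^2(U_0,U_0')\lesssim\sum_k|I_k|\,E\frac{\mathcal E(I_k,m)}m\lesssim\frac1n\sum_ke_n(I_k)\le\frac{\Lambda_n^X(c_l)}n.\qquad∎$$

### 5.6 From the loss to the displacement

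**Lemma 5.7.** *Let $c$ be $\alpha$-rough, and let $\Pi$ denote clipping to $[0,1]^2$. There is $\epsilon>0$ with the following property. Suppose that $0<\delta\le\epsilon$, and that $D:[0,1]^2\to\mathbb R^2$ is measurable, with $D(0)=0$ and $|D(z)-D(z')|\le\epsilon|z-z'|+\delta$. Then, with a constant depending on $c$,*
$$\int|D|^{2\alpha}\lesssim\delta^{2\alpha}+\int\Big(\sqrt{c(\Pi(z+D(z)))}-\sqrt{c(z)}\Big)^2dz .$$

**Proof.** Take $\epsilon\le\kappa/11$, so that $|D|\le2\epsilon\le\kappa$. Let $z_0$ satisfy $\rho:=|D(z_0)|\ge\delta/\epsilon$, and put $w=D(z_0)$. Condition 2, applied to a square containing $z_0$, gives $z_1$ with
$$|z_1-z_0|\le\rho/\kappa,\qquad|c(z_1+w)-c(z_1)|\ge\kappa\rho^\alpha .$$
If $z\in[0,1]^2$ and $|z-z_1|\le\epsilon\rho$, then $|\Pi(z+D(z))-(z_1+w)|\le4\epsilon\rho/\kappa$. For small $\epsilon$, Hölder continuity gives $|c(\Pi(z+D(z)))-c(z)|\ge\kappa\rho^\alpha/2$ at all these points. So the ball of centre $z_0$ and radius $2\rho/\kappa$ contributes $\gtrsim\rho^{2+2\alpha}$ to the integral on the right.

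By Vitali's covering lemma [7], there are disjoint balls of this kind, with parameters $\rho_k$, whose fivefold enlargements cover $\{|D|\ge\delta/\epsilon\}$. On the $k$-th enlargement, $|D|\le2\rho_k$. Hence
$$\int|D|^{2\alpha}\lesssim\delta^{2\alpha}+\sum_k\rho_k^{2+2\alpha},$$
and the disjointness of the balls gives the claim. ∎
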